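# Growth limits of static data-driven sliding mode control under matched superlinear uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** A static state feedback computed from noisy data has to work for a continuum of models. We ask when it can work globally if the uncertain terms grow faster than linearly. The plants are in discrete time, with a known linear part consisting of $m$ chains of length $r$, matched unknown coefficients, bounded matched disturbances and exact state measurements. For $r\ge2$, under an explicit inequality on the growth exponents, we construct a discontinuous static feedback that brings every trajectory to a common band around the sliding surface. For one nonlinearity with growth exponent $b$, the construction covers every $b<\beta_r=\min_{0<z\le1}(z^{-1}+1+\dots+z^{r-2})$, provided that the nonlinearity is quantized or $m$ is large enough. For $r\ge4$ this value is sharp: if $b>\beta_r$, no static feedback keeps all trajectories bounded. For $r=1$ a common band is impossible, and the corresponding sharp exponent for boundedness is the golden ratio.

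## 1 Introduction

Direct data-driven design turns one recorded experiment into a fixed state feedback (De Persis & Tesi, 2020). If the plant is a combination of known nonlinear functions, the feedback can be chosen to cancel them (De Persis, Rotulo & Tesi, 2023). Noise in the data leaves a residual, and for superlinear residuals the guarantees are local.

Lan, Zhao & Sun (2024) add a sliding mode term with the aim of reaching a band around the sliding surface from every initial state. Their analysis assumes a bound on a lumped disturbance that contains the residual. For superlinear terms no global bound of this kind is available. This leaves open whether any static law can achieve their aim.

Much more is known for controllers with memory. The scalar plant $y^+=\theta y^b+u+w$ can be stabilized exactly when $b<4$ (Guo, 1997; Li & Xie, 2006). With several exponents $b_1>\dots>b_p$, the criterion of Xie & Guo (1999) and Li, Xie & Guo (2006) can be written as

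$$\sum_{i=1}^p b_iz^i<1+z+z^2+\cdots,\qquad 0<z<1. \tag{1}$$

Liu (2026a,b) treats unknown exponents and unknown input gains, and Yao (2026) bounds the number of stored observations needed for a Lipschitz class. For static feedback, Ho-Mock-Qai (1996) obtains simultaneous non-asymptotic stabilization of countable families. Shakouri, Heidema & van Waarde (2026) show that some compact families of linear plants have no static asymptotic stabilizer. To our knowledge, static feedback has not been shown to work globally for an open set of superlinear plants, and no growth threshold is known for it.

We show that a static law can learn by using the plant state as its memory, and we measure the capacity of that memory. For the matched plants of Section 2, with $m$ inputs and order $r$, there are three results.

- **A global static design.** For $r\ge2$, a common band is reached if (1) holds on $[0,1]$ with its right side *truncated after $r$ terms* and its left side multiplied by $1+p/m$. This factor is not needed for quantized nonlinearities (Theorem 3.1).
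- **A matching converse.** For $r\ge4$, no static feedback keeps all trajectories bounded if $b_1>\beta_r$ (Theorem 3.2). For one nonlinearity this meets the design in the quantized case, and for every nonlinearity as $m\to\infty$. The values $\beta_4\approx3.611$, $\beta_5\approx3.834$, $\beta_6\approx3.925,\dots$ increase to 4.
- **Fully actuated plants.** For $r=1$, superlinear growth rules out a common band. Boundedness is still possible, with critical exponent $(1+\sqrt5)/2$ in the same sense (Theorem 3.3).

Passing information through the plant state goes back to Witsenhausen (1968). Recovery from arbitrary memory contents is self-stabilization in the sense of Dijkstra (1974). Our converse uses volume counting, as data-rate theorems do (Nair et al., 2007).

Section 2 sets up the problem, Section 3 contains the theorems and proofs, Section 4 gives two examples, and Section 5 lists what remains open.

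## 2 Problem description

We study the plant

$$x(k+1)=Ax(k)+B\big(u(k)+\theta Q(x(k))+w(k)\big),$$

with $x\in\mathbb R^n$ and $u,w\in\mathbb R^m$. The matrices $A,B$ and the dictionary $Q:\mathbb R^n\to\mathbb R^p$ are known. The constant matrix $\theta\in\mathbb R^{m\times p}$ is unknown. The disturbance satisfies $|w(k)|\le\delta$ for a known $\delta>0$, where $|\cdot|$ is the maximum norm.

**Assumption 2.1.** We have $n=rm$, and $[B,AB,\dots,A^{r-1}B]$ is invertible.

We call $r$ the *order*. Let $\Gamma$ consist of the last $m$ rows of the inverse, and define the sliding variable $s=Nx$ with $N=\Gamma A^{r-1}$. The vectors $\Gamma A^{r-1-j}x$, $0\le j<r$, are Brunovsky coordinates, which we use from now on. With $v=u+NAx$, the plant becomes

$$s(k+1)=v(k)+\theta Q(x(k))+w(k),\qquad x(k)=\big(s(k),\dots,s(k-r+1)\big). \tag{2}$$

The state thus consists of $r$ *blocks*. Each step creates a new block and discards the oldest.

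**Assumption 2.2.** There are $c\ge1$ and $b=b_1>\dots>b_p>0$, with $b>1$, such that

$$c^{-1}|s|^{b_i}-c\le|Q_i(x)|\le c(1+|x|)^{b_i}\quad\text{for all }x\text{ and }i.$$

No continuity is assumed. We call $Q$ *quantized* if it takes $R^{o(1)}$ values on $\{|x|\le R\}$ as $R\to\infty$. An example is $Q_i(x)=2^{b_i\lfloor\log_2(1+|x|)\rfloor}$.

Let $\Theta$ be the set of all $\theta$ for which $|s(t+1)-v(t)-\theta Q(x(t))|\le\delta$ at every recorded sample.

**Assumption 2.3.** The set $\Theta$ is bounded and has nonempty interior.

This holds if the finitely many recorded vectors $Q(x(t))$ span $\mathbb R^p$ and the disturbance in the experiment stayed strictly below $\delta$.

A *static feedback* is an arbitrary function $v=\kappa(x)$, which may depend on the data. It is **bounding** if the trajectory of (2) is bounded for every $x(0)$, every $\theta\in\Theta$ and every admissible $w$. It is **reaching** if one constant $R_*$ gives $\limsup_k|x(k)|\le R_*$ for all these trajectories.

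## 3 Static data-driven sliding mode control

A fixed cancellation law $v=-\theta_0Q(x)+O(1+|x|)$ is never bounding. Indeed, choose $\theta\in\Theta$ whose first column differs from that of $\theta_0$. Then $|s(k+1)|\ge2|s(k)|$ whenever $|s(k)|=|x(k)|$ is large. This includes the law of Lan et al. (2024).

The reaching condition $|s(k+1)|<|s(k)|$ of Sarpturk, Istefanopulos & Kaynak (1987) cannot hold globally either, because the possible successors of a large state spread over a distance of order at least $|s|^b$.

We therefore use

$$v=\zeta(x)-\hat\theta(x)Q(x), \tag{3}$$

where both the target $\zeta$ and the estimate $\hat\theta$ are read from the current state. The next block differs from the target by the *offset*

$$e=(\theta-\hat\theta)Q(x)+w.$$

The choice of target stores old information, and the offset supplies new information.

Put

$$H_r(z)=1+z+\dots+z^{r-1},\qquad \beta_r=\min_{0<z\le1}\frac{H_r(z)}z,\qquad \nu=\begin{cases}0,&Q\text{ quantized},\\ p/m,&\text{otherwise.}\end{cases}$$

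The constants in $\lesssim$ and $\asymp$, and constants written $C$, do not depend on time, on the initial state or on the scale parameters $\ell,a,R$ used below.

### 3.1 Global reachability of a sliding band

The first lemma allows a memory to be rewritten without spare storage.

**Lemma 3.1** (Burckel, Gioan & Thomé, 2014, Theorem 13). *For a finite set $S$, every map $S^r\to S^r$ is a composition of $4r-3$ maps, each of which changes only one fixed coordinate.*

The second is a determinant estimate of the kind used by Xie & Guo (1999). Fix integers $0<\lambda_1<\dots<\lambda_T$. For a positive integer $\ell$, set $L_t=\ell\lambda_t$, with $L_t=0$ for $t\le0$, and

$$D_t=\sum_{i=1}^pb_iL_{t+1-i},\qquad g_t=D_t-D_{t-1}.$$

Note that $g_t\ge\ell$ for $1\le t\le T$.

**Lemma 3.2.** *Let $1\le t\le T$, and let $q_1,\dots,q_{t-1}\in\mathbb R^p$ have entries $|q_{j,i}|\asymp2^{b_iL_j}$. Suppose that $\Delta\in\mathbb R^{m\times p}$ satisfies $|\Delta|\lesssim1$ and $|\Delta q_j|\lesssim1$ for $j<t$. Then, for large $\ell$, its columns satisfy $|\Delta_i|\lesssim2^{g_t-b_iL_t}$.*

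*Proof.* Let $V$ be the $p\times p$ matrix whose $k$-th column is $q_{t-k}$ if $k<t$, and the $k$-th unit vector otherwise. Then $|V_{ik}|\lesssim2^{b_iL_{t-k}}$ and $|\Delta V|\lesssim1$.

The determinant of $V$ equals its leading principal minor of order $\min(p,t-1)$. By the strict rearrangement inequality, the diagonal term of this minor exceeds every other term by a factor exponential in $\ell$. Hence $|\det V|\asymp2^{D_{t-1}}$.

Let $y$ be $2^{b_iL_t}$ times the $i$-th unit vector. Replacing any column of $V$ by $y$ gives a determinant of size $\lesssim2^{D_t}$, again by rearrangement. Cramer's rule gives $|V^{-1}y|\lesssim2^{g_t}$, and so $|\Delta y|\lesssim2^{g_t}$. ∎

**Theorem 3.1.** *Let Assumptions 2.1–2.3 hold with $r\ge2$, and suppose that*

$$(1+\nu)\sum_{i=1}^pb_iz^i<H_r(z)\qquad\text{for all }z\in[0,1]. \tag{4}$$

*Then there is a reaching static feedback, and its trajectories satisfy $\sup_k|x(k)|\le C(1+|x(0)|)^C$. For $p=1$, condition (4) reads $(1+\nu)b<\beta_r$.*

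*Proof.* We build a schedule that drives the state outward while learning $\theta$, and then brings it back. The last step turns this schedule into a static law.

*Step 1: amplitudes.* Let $P$ be the left side of (4). Choose $0<\eta<\min(b_p,1/3)$ such that $P<(1-3\eta)H_r$ on $[0,1]$. For a polynomial $\Pi=\sum_j\pi_jz^j$, write $(\Pi*U)_t=\sum_j\pi_jU_{t-j}$. Define the integers

$$U_t=T^{t-1}\frac{(T-1)!}{(t-1)!}\quad(1\le t\le T),\qquad U_t=0\quad(t\le0).$$

They increase strictly for $0\le t\le T$. For fixed $j$, we have $U_{t-j}/U_t=(t/T)^j+O(1/T)$ uniformly in $1\le t\le T$.

At *level* $\ell$, set $L=\ell\,H_r*U$ and $K=\ell\,P*U$. Then $L$ has the form required in Lemma 3.2, and $K_t=0$ for $t\le1$. By the ratio estimate, we can fix $T>r+p$ so large that

$$K_t\le(1-3\eta)L_t\quad(1\le t\le T),\qquad g_T\le\eta L_T. \tag{5}$$

Since $1-z^r=(1-z)H_r(z)$, we also have

$$K_{t+1}=K_{t+1-r}+(1+\nu)g_t\qquad(1\le t<T). \tag{6}$$

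*Step 2: writing into the state.* The schedule consists of *phases*, each lasting one time step and having one successor. A phase has an integer *height* $a$ and finitely many *slots*. These are cubes in $[2^a,2^{a+1})^m$, indexed by labels. The slots of all phases will be pairwise disjoint.

To write a label, we take $\zeta$ in (3) to be the centre of its slot. If the offset does not exceed the slot radius, the new block reveals its phase, its label and the offset.

In Steps 3 and 4, the number of phases of each height is bounded by a constant, and the slots of each phase fit into a cube of side $\lesssim2^{(1-\eta)a}$. These bounds do not depend on where the slots are placed. A disjoint placement therefore exists if all heights are at least some large $a_0$. We use all sufficiently large levels $\ell$, so that in particular $L_1>a_0$.

*Step 3: learning.* Level $\ell$ has phases $(\ell,1),\dots,(\ell,T)$, of heights $L_1,\dots,L_T$. Phase $(\ell,1)$ has a single slot, of radius $2^{L_1/2}$. A *starting state* has its newest block in this slot and satisfies $|x|\le2^{L_1+1}$.

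Write $x_t$ for the state whose newest block is in phase $(\ell,t)$. Assumption 2.2 gives $|Q_i(x_t)|\asymp2^{b_iL_t}$. We construct estimates $\hat\theta_t\in\Theta$ with

$$|(\theta-\hat\theta_t)_i|\lesssim2^{g_t-b_iL_t}. \tag{7}$$

Any fixed $\hat\theta_1\in\Theta$ will do.

Suppose that (7) holds at some $t<T$, and apply (3) with $\hat\theta_t$. The offset $e_t$ satisfies $|e_t|\lesssim2^{g_t}$. We use this bound as the slot radius in phase $(\ell,t+1)$.

Define the *key* $q_t$ to be $Q(x_t)$ if $Q$ is quantized. Otherwise, obtain $q_t$ by rounding each $Q_i(x_t)$ to a multiple of $2^{b_iL_t-g_t}$. In both cases $|q_{t,i}|\asymp2^{b_iL_t}$, and there are at most $2^{m\nu g_t+o(\ell)}$ possible keys. By (7),

$$\big|(\theta-\hat\theta_t)q_t-\lfloor e_t\rfloor\big|\le C_t, \tag{8}$$

with $C_t$ independent of $\ell$.

Call $(q_t,\lfloor e_t\rfloor)$ the $t$-th *record*. As a function of the first $t$ records, choose $\hat\theta_{t+1}\in\Theta$ satisfying the first $t$ inequalities (8) in place of $\theta$. Such a point exists, because $\theta$ is one. Lemma 3.2, applied to $\Delta=\theta-\hat\theta_{t+1}$, gives (7) at $t+1$. Since $T$ is fixed, all constants remain independent of $\ell$.

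To keep the records in the state, define *words* by letting $\omega_t$ be empty for $t\le1$ and

$$\omega_{t+1}=(\omega_{t+1-r},\,q_t,\,\lfloor e_t\rfloor).$$

The label written in phase $(\ell,t+1)$ is $(\omega_{t+1-r},q_t)$. It copies the word of the block that is about to be discarded. The new block then determines $\omega_{t+1}$. The words $\omega_t,\dots,\omega_{t-r+1}$ contain all the first $t-1$ records, so $x_t$ determines both $\hat\theta_t$ and the next label.

By (6) and induction, $\omega_t$ takes at most $2^{mK_t+o(\ell)}$ values. Likewise, for $t\ge2$ the slots of phase $(\ell,t)$ fit into a cube of side $2^{K_t+o(\ell)}$. By (5), this side is at most $2^{(1-2\eta)L_t}$ for large $\ell$.

*Step 4: return.* Let $S_a=\{1,\dots,\lfloor2^{m(1-2\eta)a}\rfloor\}$. Choose a net $\mathcal G_a\subset\Theta$ that approximates every point of $\Theta$ to within $2^{-b_ia}$ in each column $i$. It needs $\lesssim2^{ma\sum_ib_i}$ points. Since $\sum_ib_i\le P(1)<(1-3\eta)r$, we can fix an injective code $\mathcal G_a\to S_a^r$ for every $a\ge a_0$, once $a_0$ is large.

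A *stage* of height $a$ applies a map $\Phi:S_a^r\to S_a^r$ to the symbols held in the $r$ blocks. It has one round of $r$ phases for each of the $4r-3$ instructions in Lemma 3.1. During a round, each symbol is written into the new block as its old block is discarded. The symbol addressed by the instruction is updated when it is written.

At every step the state holds a complete intermediate tuple, and the phase identifies the position in the program. Hence the state determines the final output of $\Phi$.

Phase $(\ell,T)$ is followed by these stages.

1. At height $a=L_T$, number the last $r$ words by elements of $S_a$, as Step 3 allows. Map them to the code of a point of $\mathcal G_{a-1}$ that approximates $\hat\theta_T$.
2. At each height $a=L_T-1,\dots,a_0+1$, map the code of a point of $\mathcal G_a$ to the code of an approximating point of $\mathcal G_{a-1}$.
3. At height $a_0$, repeat one stage with $\Phi$ equal to the identity for ever.

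All levels share the phases of the stages in items 2 and 3. Thus each height has at most $T+2r(4r-3)$ phases.

During a stage of height $a$, we use in (3) the estimate encoded by its output. By (5), (7) and $\eta<b_p$, the error in column $i$ is

$$\lesssim2^{(\eta-b_i)L_T}+\sum_{j\ge a-1}2^{-b_ij}\lesssim2^{(\eta-b_i)a}.$$

Every block in the state has height at most $a+1$, so the offsets are $\lesssim2^{\eta a}$. The $|S_a|$ slots of this radius fit into a cube of side $\lesssim2^{(1-\eta)a}$, as Step 2 requires.

*Step 5: the static law.* A *run* is a trajectory produced by the schedule from a starting state, for some $\theta\in\Theta$ and some admissible disturbance. A state is *legal* if it lies on a run. By Steps 3 and 4, the input at a legal state depends on that state alone. This defines $\kappa$ on legal states.

At any other state $x$, take the least level with

$$|x|\le2^{L_1},\qquad\sup_{\theta\in\Theta}|\theta Q(x)|+\delta\le2^{L_1/2},$$

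and let $\kappa(x)$ be the centre of the slot of phase $(\ell,1)$. The next state is then a starting state.

Now consider any closed-loop trajectory. If it visits a starting state, it is a run from then on, and it ends at height $a_0$.

Otherwise all its states are legal and none is a starting state. The information in these states may be false for the actual $\theta$. However, each of them has a predecessor on some run. Since $r\ge2$, the phase of its newest block is therefore the successor of the phase of its second block. So the phases of $s(0),s(1),\dots$ follow the schedule, and they too end at height $a_0$.

In both cases $\limsup_k|x(k)|\le2^{a_0+1}$.

Finally, following the schedule multiplies the height by at most the constant $L_T/L_1$. A trajectory visits at most one illegal state $x$, and the next height is then $\lesssim1+\log(1+|x|)$. This gives the polynomial bound. ∎

Accurate data make the band nearly optimal. Design $\kappa$ for a fixed bounded set containing $\Theta$, and let $R=R_*+\delta+1$. On $\{|x|\le R\}$, replace $\kappa$ by $-\theta_0Q(x)$ with $\theta_0\in\Theta$. Suppose that $\Theta$ is so small that $|(\theta-\theta_0)Q(x)|\le\varepsilon\le1$ on this ball. Then every trajectory enters the ball, stays there and eventually satisfies $|s|\le\delta+\varepsilon$. Even a known model cannot guarantee a band narrower than $\delta$.

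For a single nonlinearity the keys need not be retained. This improves the result for plants with few inputs.

**Proposition 3.1.** *Let Assumptions 2.1–2.3 hold with $p=1$. The conclusion of Theorem 3.1 holds in each of the following cases:*

*(a) $r\ge2$ and $bz\big(1+(1-z^r)/m\big)<H_r(z)$ on $[0,1]$;*

*(b) $r\ge3$, $Q$ depends only on $s$, and $b<\beta_{r-1}$.*

*Proof.* In Step 3, replace the record by $\iota_t=\lfloor2^{bL_t}e_t/q_t\rfloor$ and set $\omega_{t+1}=(\omega_{t+1-r},\iota_t)$. Then $|\iota_t|\lesssim2^{g_t}$, and (8) gives

$$|\theta-\hat\theta_t-2^{-bL_t}\iota_t|\lesssim2^{-bL_t}.$$

Choose $\hat\theta_{t+1}\in\Theta$ satisfying this inequality in place of $\theta$. Since $g_{t+1}-bL_{t+1}=-bL_t$, estimate (7) follows. The word $\omega_t$ now takes $\lesssim2^{m\ell bU_{t-1}}$ values.

In case (a), the key stays in the label but is not part of the word. It adds $g_t/m=\ell b(U_t-U_{t-r})/m$ to the exponent of the side length in phase $(\ell,t+1)$. The total exponent is $\ell(P*U)_{t+1}$ with $P(z)=bz(1+(1-z^r)/m)$. Choose $\eta$ and $T$ in Step 1 for this $P$. Since $P(1)=b$, Steps 4 and 5 are unchanged.

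In case (b), build the amplitudes, words and stages with $r-1$ in place of $r$, and take $P(z)=bz$. Use $q_t=Q(x_t)$ and omit it from the label. Words are read only from the newest $r-1$ blocks. The predecessor of each such block is still in the state, so its key can be computed. The remaining steps are unchanged. ∎

Condition (a) holds strictly at $b=1$. Hence, for every $r\ge2$ and every $m$, static feedback tolerates some superlinear growth.

### 3.2 The limit of static feedback

Fix any static feedback $\kappa$. Freeze columns $2,\dots,p$ of $\theta$ at an interior point of $\Theta$ and absorb their contribution into $\kappa$. We then write $Q=Q_1$ and let $\theta$ range over a closed cube $\Theta_0\subset\mathbb R^m$.

Start from $x(0)=(s_0,0,\dots,0)$ with $s_0\in\delta\mathbb Z^m$, and let the disturbance round each new block down to the lattice $\delta\mathbb Z^m$. The trajectory is now a function of $\theta$. The parameters that produce a given *history* $h_t=(s(1),\dots,s(t))$ form a box, so no measurability of $\kappa$ or $Q$ is needed.

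Define the nonnegative integers

$$a_t=\lceil\log_2\max(1,|s(t)|)\rceil,\qquad f_t=\lceil\log_2\max(1,|Q(x(t))|)\rceil,$$

$$F_t=\max_{0\le j\le t}f_j,\qquad\alpha_t=\max(0,f_t-a_{t+1}),$$

with $F_t=0$ for $t<0$. The box of $h_t$ has diameter $\lesssim2^{-F_{t-1}}$.

Let $\vartheta(x)$ be a point of $\Theta_0$ nearest to $-\kappa(x)/Q(x)$, chosen arbitrarily if $Q(x)=0$. Assumption 2.2 and (2) give

$$ba_t\le f_t+C,\qquad|\theta-\vartheta(x(t))|\le C_0\,2^{-\alpha_t}. \tag{9}$$

Thus a small next block forces the current state to determine $\theta$ accurately. The next lemma shows how large the state must be to do so.

**Lemma 3.3.** *For every $\varepsilon>0$ there is $C_\varepsilon$, independent of $s_0$, with the following property. For all $\theta$ in a set of at least half the measure of $\Theta_0$, and for all $t\ge1$,*

$$\sum_{i=\max(1,t-r+1)}^ta_i\ \ge\ F_{t-1}-F_{t-r-1}+\min(\alpha_t,F_{t-r-1})-\varepsilon F_{t-1}-C_\varepsilon t. \tag{10}$$

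*Proof.* We first count histories. Let $0\le\mu\le d$, and let $J$ be a cube of radius $C_02^{-\mu}$. We claim that parameters in $J$ produce at most $C^j2^{m(d-\mu)}$ histories $h_j$ with $F_{j-1}\le d$.

Give $h_i$ the weight $2^{-m\max(F_{i-1},\mu)}$. The parameters in $J$ that produce $h_i$ form a set of diameter $\lesssim2^{-\max(F_{i-1},\mu)}$. Since $h_i$ determines $f_i$, the number of its one-step continuations is

$$\lesssim2^{m[\max(F_i,\mu)-\max(F_{i-1},\mu)]}.$$

The total weight therefore starts at $2^{-m\mu}$ and grows by at most a constant factor per step. Each history being counted has weight at least $2^{-md}$, which proves the claim.

Now fix $t$ and put $j=\max(0,t-r)$. Fix also the values of $a_{j+1},\dots,a_t$ and of

$$d'=F_{t-1},\qquad d=F_{j-1}=F_{t-r-1},\qquad\mu=\min(\alpha_t,d).$$

There are $\lesssim2^{m\sum a_i}$ choices of $s(j+1),\dots,s(t)$. Each choice determines $x(t)$, and by (9) it confines $\theta$ to a cube $J$ as above. The claim bounds the number of possible $h_j$, and each complete history has a box of measure $\lesssim2^{-md'}$. The parameters that give these values therefore have measure at most

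$$C^t\,2^{m(\sum a_i+d-\mu-d')}.$$

If (10) fails, this is at most $C^t2^{-\varepsilon d'-C_\varepsilon t}$, and all the fixed integers lie in $[0,d']$. So (10) fails for some $t$ on a set of measure at most

$$\sum_{t\ge1}\sum_{d'\ge0}(d'+1)^{r+2}\,C^t\,2^{-\varepsilon d'-C_\varepsilon t}.$$

This sum tends to zero as $C_\varepsilon\to\infty$. ∎

**Theorem 3.2.** *Under Assumptions 2.1–2.3, no static feedback is bounding if $r\ge4$ and $b>\beta_r$. The same holds if $r=2$ and $b>3$, or if $r=3$ and $b>3.225$.*

*Proof.* We first show that no static feedback is bounding if some $z\in(0,1)$ satisfies

$$b>z^{-1}+H_{r-1}(z)\quad\text{and}\quad b\gamma>z^{-2},\qquad\text{where }\gamma=b(1-z^r)-H_{r-1}(z). \tag{11}$$

Take $\theta$ as in Lemma 3.3. Call $\tau$ a *peak* if $F_j\le z^{\tau-j}F_\tau$ for all $j\le\tau$. Time $0$ is a peak. We show that every peak is followed by another within two steps.

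Let $\tau$ be a peak, and put $F=F_\tau$ and $t=\tau+1$. Since $F\ge z^{-\tau}F_0$, we have $t/F\lesssim1/F_0$. Taking $\varepsilon$ small and then $|s_0|$ large makes the additive error terms in (9) and (10) an arbitrarily small fraction of $F$, uniformly in $\tau$. We denote such terms by $o(F)$.

If $F_t\ge F/z$, then $t$ is a peak. Suppose instead that $F_t<F/z$. By (9), the left side of (10) is at most

$$\frac{f_t+H_{r-1}(z)F}{b}+o(F).$$

By the first inequality in (11), this falls short of $F$ by a fixed fraction of $F$. The minimum in (10) must therefore equal $\alpha_t$. Since $F_{t-r-1}\le z^rF$, we obtain

$$0\le\alpha_t\le\frac{f_t-\gamma F}{b}+o(F).$$

It follows that $f_t\ge\gamma F-o(F)$, and hence

$$a_{t+1}\ge f_t-\alpha_t\ge\Big(1-\frac1b\Big)f_t+\frac{\gamma F}{b}-o(F)\ge\gamma F-o(F).$$

By (9) and (11), $F_{t+1}\ge b\gamma F-o(F)\ge F/z^2$. So $t+1$ is a peak.

There are thus infinitely many peaks, and $F_t\to\infty$. Since $Q$ is bounded on bounded sets, the trajectory is unbounded.

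It remains to verify (11). For $r=2$, take $z=1/\sqrt3$. For $r=3$, take $z=5/8$.

For $r\ge4$, let $z$ minimize the convex function $z^{-1}+H_{r-1}(z)$, whose minimum is $\beta_r$. Its derivative is negative at $1/2$ and positive at $2/3$, so $z\in(1/2,2/3)$. Also $3.6<\beta_4\le\beta_r<4$. If $b>\beta_r$, then $\gamma>z^{-1}-\beta_rz^r$, and

$$z^2b\gamma>\beta_rz(1-\beta_rz^{r+1})\ge3.6\,z(1-4z^5)>1.$$

The last inequality holds because $3.6\,z(1-4z^5)$ is concave and exceeds $1$ at both ends of $[1/2,2/3]$. ∎

For $p=1$ and $r\ge4$, Theorems 3.1 and 3.2 identify $\beta_r$ as the critical exponent. Below it, a reaching feedback exists for every quantized $Q$, and for every $Q$ once $m>b/(\beta_r-b)$. Above it, even boundedness fails for every $Q$ and every $m$, however small $\Theta$ is.

### 3.3 Fully actuated plants

When $r=1$, there is no second block with which to check the phase in Step 5. This changes what can be achieved.

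**Theorem 3.3.** *Let Assumptions 2.1–2.3 hold with $r=1$, and let $\varphi=(1+\sqrt5)/2$.*

*(a) No static feedback is reaching.*

*(b) If $b>\varphi$, no static feedback is bounding.*

*(c) If $p=1$ and $(1+\nu)b^2-b<1$, a bounding static feedback exists. This covers every $b<\varphi$ when $Q$ is quantized or $m$ is large enough.*

*(d) If $m=p=1$, $Q(s)=|s|^b$ and $b<\sqrt\varphi$, a bounding static feedback exists.*

*Proof.* (a) We create an unwanted equilibrium, as Shakouri et al. (2026) do for linear plants. Suppose that $\kappa$ is reaching. Take an interior point of $\Theta$, zero disturbance and a large initial state. There is a first step $x\mapsto x^+$ with $|x^+|\le|x|$, and at this step $|x|\ge|x(0)|$.

Add $(x-x^+)/Q_1(x)$ to the first column of the parameter. This change has size $\lesssim|x|^{1-b}$, so the new parameter lies in $\Theta$. For that parameter, $x$ is an equilibrium with $|x|>R_*$, a contradiction.

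(b) Use the setting of Section 3.2. We claim that, for at least half of $\Theta_0$,

$$a_t+a_{t+1}\ge(1-\varepsilon)f_t+\min(\alpha_t,\alpha_{t+1})\qquad\text{whenever }f_t\ge C_\varepsilon. \tag{12}$$

Fix values $a,a',f,\mu$ of $a_t,a_{t+1},f_t$ and of the minimum. Let $M(\theta)$ count the lattice points $s'$ with $|s'|\le2^{a'}$ and $|\vartheta(s')-\theta|\le3C_02^{-\mu}$. The integral of $M$ is $\lesssim2^{m(a'-\mu)}$. After discarding a set of measure $\lesssim2^{-\varepsilon f/2}$, we may assume that

$$M(\theta)\le2^{m(a'-\mu)+\varepsilon f/2}.$$

Suppose that a remaining parameter $\theta_*$ produces these values at some time, from a state $s$. By (9), any parameter that produces them from $s$ leads to a successor $s'$ with $|\vartheta(s')-\vartheta(s)|\le2C_02^{-\mu}$. All such successors are counted by $M(\theta_*)$.

There are $\lesssim2^{ma}$ choices of $s$, and each pair $(s,s')$ confines $\theta$ to a set of measure $\lesssim2^{-mf}$. If the values violate the inequality in (12), the parameters that ever produce them therefore have measure $\lesssim2^{-\varepsilon f/2}$. A violation also forces $a,a',\mu\le2f$. Summing over these values and over $f\ge C_\varepsilon$ proves the claim.

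Now let $f=f_t$ be large. By (9) and (12),

$$a_{t+1}\ge(1-1/b)f+\min(\alpha_t,\alpha_{t+1})-o(f).$$

If the minimum is $\alpha_t$, then $\alpha_t\ge f-a_{t+1}$ gives $f_{t+1}\ge(b-\tfrac12)f-o(f)$. Otherwise,

$$a_{t+2}\ge f_{t+1}-\alpha_{t+1}\ge(b-1)a_{t+1}+(1-1/b)f-o(f)\ge(b-1)f-o(f),$$

so $f_{t+2}\ge b(b-1)f-o(f)$. Both factors exceed $1$ when $b>\varphi$. For small $\varepsilon$ and large $|s_0|$, the sequence $f_t$ is therefore unbounded.

(c) Use levels $R_j$ with $R_{j+1}=R_j^E$, where $R_1$ and $E$ are large. Level $R$ has the starting cube $[R,3R]^m$. On this cube, let the key $q$ be $Q(x)$ if $Q$ is quantized and $\lfloor Q(x)\rfloor$ otherwise. There are at most $R^{m\nu b+o(1)}$ keys. Give each key a slot of radius $CR^b$. The slots fit disjointly in the region $3R<|x|\le R^{(1+\nu)b+o(1)}$.

On the starting cube, let $v$ be the centre of the slot of $q$. On that slot, divide the offset by $q$ to obtain $\hat\theta$, and apply (3) with the centre of the starting cube as target.

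After a visit to the starting cube, we have $|\hat\theta-\theta|\lesssim R^{-b}$. The next offset is then at most $R^{(1+\nu)b^2-b+o(1)}\le R$. So the trajectory returns to the starting cube every two steps.

Send each state that lies in no starting cube and no slot into a starting cube of sufficiently high level. From any slot state of level $R$, whatever its history, the successor has norm at most $R^C$, and we take $E>C$. A trajectory that never enters a starting cube thus stays in slots of nonincreasing level. Hence every trajectory is bounded.

(d) Keep the levels and the last paragraph of (c), but change the sets within a level. Put $h=R^{2\varepsilon-1}$ and $Z=R^{b^2}$, with $\varepsilon>0$ small. The starting interval is $[R-R^\varepsilon,R+R^\varepsilon]$, and the rule has four steps.

1. From the starting interval, use $\hat\theta=0$ and aim at a slot whose radius and position are $\asymp R^b$. The offset divided by $R^b$ estimates $\theta$ with error $O(R^{\varepsilon-1})$.
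2. Round this estimate to $\xi\in h\mathbb Z$, so that $|\xi-\theta|\le h$. Use $\hat\theta=\xi$ and aim at a slot $X_\xi$ of radius $\asymp hZ$, with centre $\zeta_\xi$. There are $O(1/h)$ such slots, so they fit at positions $\asymp Z$.
3. From $X_\xi$, use $\hat\theta=\xi$ and aim at a slot $Y_\xi$ of radius $\asymp hZ^b$. These slots fit at positions $\asymp Z^b$.
4. From $Y_\xi$, with offset $e$, use $\hat\theta=\xi+e/\zeta_\xi^b$ and aim at $X_\xi$.

On $X_\xi$ we have $Q(s)/\zeta_\xi^b=1+O(h)$, so the last estimate has error $O(h^2+Z^{-b})$. The return offset is therefore $O\big((h^2+Z^{-b})Z^{b^2}\big)$. For small $\varepsilon$ this is $o(hZ)$, because $1<b<\sqrt\varphi$ gives $b^4<b^2+1$ and $b^3<b+1$. The trajectory thus alternates between $X_\xi$ and $Y_\xi$. ∎

## 4 Examples

Both examples concern the scalar plant $s^+=v+\theta|s|^b+w$. A feedback that uses its last $r$ outputs is a static feedback for (2).

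**Example 1.** This case is simple enough for an explicit law. Take $b=2$, $r=3$, $|\theta|\le1/200$ and $\delta=1$, and write the state as $(s,s_1,s_2)$. Put $\rho(y,y')=y/y'^2-1$. Call $(y,y')$ a *probe pair* if $|y'|>100$ and $|\rho(y,y')|\le1/100$. Apply the first rule that fits:

1. If $|s|\le100$, set $v=0$.
2. If $(s_1,s_2)$ is a probe pair and $|s|\le2|s_1|$, set $v=-\big(\rho(s_1,s_2)+s/s_1^2\big)s^2$.
3. If $(s,s_1)$ is a probe pair, set $v=-\rho(s,s_1)s^2$.
4. Otherwise, set $v=s^2$.

Rules 2 and 3 never create a probe pair, so rule 1 or rule 4 is used by time 2.

Rule 4 at $y'$ creates a probe pair $(y,y')$ with $|\rho(y,y')-\theta|\le y'^{-2}$. Rule 3 follows and gives an output $y''$ with $|y''|\le1.01y+1\le2y$. If $|y''|>100$, rule 2 then cancels $\theta$ with error at most $y^{-2}$, so the next output has size at most 5. Under rule 1 we have $|s^+|\le|s|/2+1$.

Hence $|s(k)|\le100$ for all $k\ge5$, and $\limsup_k|s(k)|\le2$, from every initial state. By Theorem 3.3(b), no feedback of the current output alone keeps all trajectories of this plant bounded.

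**Example 2.** For $b=3.9$, seven outputs suffice by Proposition 3.1(b). Five or fewer do not, by Theorems 3.2 and 3.3.

For general $b$, write

$$\beta_r=\min_z\frac{1-z^r}{z(1-z)}.$$

For $r\ge4$ the minimizer lies in $(1/2,2/3)$. Since $1/(z(1-z))\ge4+16(z-\frac12)^2$ and $\beta_r<4$, it tends to $1/2$ exponentially fast. It follows that $4-\beta_r\sim2^{2-r}$. The least number of outputs that permits a bounding or a reaching feedback is therefore

$$\log_2\frac1{4-b}+O(1)\qquad\text{as }b\uparrow4.$$

## 5 Conclusion

For matched superlinear uncertainty, a known linear part and order $r\ge2$, a static law computed from noisy data can reach a sliding band globally whenever (4) holds. For a single nonlinearity, the growth limit is $\beta_r$ when $r\ge4$. When $r=1$, only boundedness is possible, and the limit is the golden ratio. Both values are sharp for quantized nonlinearities, and for all nonlinearities as $m\to\infty$.

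The general constructions are existence results. They use large lookup tables, exact measurements and large transients.

Several cases are not settled here. For quantized $Q$ and $p=1$, the threshold is only shown to lie in $[2,3]$ for $r=2$ and in $[3,3.225]$ for $r=3$. The critical values themselves are open, as is the exact threshold for a given non-quantized nonlinearity at fixed $m$. So are a matching converse for several exponents and a positive result when the whole linear part is unknown.
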